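\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[]{On the length of trading cycles in optimal fair exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vskip .2in

{\bf Abstract.}
We determine how much volume can be lost in the optimal fair exchange problem if only trading cycles with at most $k$ participants are allowed. If supply and demand have densities bounded by $1$ with respect to a product of probability measures, the largest possible loss is exactly $1/(k+1)$ for every $k$. Sharp bounds are also obtained for densities in $L^p$, $p>1$, and in $L\log L$. They follow from an entropy inequality: in a fair exchange without cycles of length at most $k$, the mutual information between a participant and a good, averaged over supply and demand, is at least $\log(k+1)$. For $k\ge2$ we find all cases of equality. The proof rests on a sharp inequality for summable complex sequences: if the first $k$ power sums vanish, then the sum of the moduli is at least $k+1$ times the largest modulus.

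\vskip .2in

\section{Introduction}

Kolesnikov and Popova \cite{KP} introduced a model of trade without money which is closely related to optimal transportation with density constraints. Let $X$ be the space of participants and let $S$ be the space of goods. We assume that both are Polish. Supply and demand are finite nonnegative Borel measures $\pi^+$ and $\pi^-$ on $X\times S$. Goods are measured by their cost, and everybody must receive as much as he gives away.

We use the two-dimensional form of the problem, which is equivalent to the original one by \cite[Theorem 3.1]{KP}. An {\it exchange} is a pair $\sigma=(\sigma^+,\sigma^-)$ of finite nonnegative Borel measures on $X\times S$ such that
\begin{equation}\label{balance}
Pr_X(\sigma^+)=Pr_X(\sigma^-),\qquad Pr_S(\sigma^+)=Pr_S(\sigma^-).
\end{equation}
Its {\it volume} is $|\sigma|=\sigma^+(X\times S)$. It is {\it admissible} if $\sigma^\pm\le\pi^\pm$. Let $V$ be the maximal volume of an admissible exchange. It is proved in \cite{KP} that the maximum is attained, and dual formulas for $V$ are given there.

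These results leave open how many participants have to act together to carry out an optimal exchange. A {\it cycle of length $j$} is a point $(x_1,s_1,\dots,x_j,s_j)\in(X\times S)^j$, understood as a deal in which $x_i$ gives the good $s_i$ to $x_{i+1}$, where $x_{j+1}=x_1$. A finite nonnegative Borel measure $\eta$ on $(X\times S)^j$ generates the exchange
\begin{equation}\label{cycle}
\sigma^+=\sum_{i=1}^j Pr_{(x_i,s_i)}(\eta),\qquad \sigma^-=\sum_{i=1}^j Pr_{(x_{i+1},s_i)}(\eta).
\end{equation}
A sum of exchanges of the form (\ref{cycle}) with $j=1,\dots,k$ is called a {\it $k$-way exchange}. Let $V_k$ be the supremum of the volumes of admissible $k$-way exchanges. Thus $V_2$ is what can be achieved by bilateral barter. In the example solved in \cite{KP} one has $V_2=V$. In general, long cycles are needed.

Bounds on the length of cycles are a basic constraint in barter markets, since all transfers in a cycle have to be made together. The loss of efficiency has been studied in particular models, such as kidney exchange \cite{RSU}. The constrained problem has also been studied from the algorithmic and strategic points of view (see \cite{ABS}, \cite{ES}, \cite{LTWZ}).

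In this paper we find the exact worst-case value of $V-V_k$ under a bound on the densities. If $\pi^\pm$ have densities $\varphi^\pm\in L^p$, $1<p\le\infty$, with respect to a product of probability measures, then for every $k\ge1$
\begin{equation}\label{main}
V-V_k\le \frac{\sqrt{\|\varphi^+\|_p\,\|\varphi^-\|_p}}{(k+1)^{1-1/p}},
\end{equation}
and equality is possible for all $k$ and $p$. No smoothness or positivity of the densities is required. Behind (\ref{main}) is an inequality that involves no reference measure. An exchange of unit volume without cycles of length at most $k$ satisfies
\begin{equation}\label{entropy}
I(\sigma^+)+I(\sigma^-)\ge 2\log(k+1),
\end{equation}
where $I$ denotes mutual information. We deduce (\ref{entropy}) from the following fact about summable sequences of complex numbers:
\begin{equation}\label{power}
\sum_i z_i=\sum_i z_i^2=\dots=\sum_i z_i^k=0\quad\Longrightarrow\quad \sum_i|z_i|\ge(k+1)\max_i|z_i|.
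\end{equation}
This is a problem of the type considered in Tur\'an's power sum theory \cite{T}, but the number of terms is unrestricted. We have not found it in the literature.

The closest earlier results concern directed graphs. For finite $X$ and $S$ an exchange is a circulation in a bipartite digraph. Huang, Ma, Shapira, Sudakov and Yuster \cite{HMSSY}, using a theorem of Fox, Keevash and Sudakov \cite{FKS}, proved that an Eulerian digraph with $n$ vertices and $e$ arcs has girth $g\le 6n^2/e$. For finite markets with $|X|=|S|$, uniform reference measures and densities with values $0$ and $1$, this already gives a loss of order $1/k$. Seymour and Spirkl \cite{SS} posed a bipartite version of the Caccetta--H\"aggkvist conjecture. It was recently proved by Ning \cite{N}, whose argument uses the stationary distribution of a random walk, and independently by Ai, Gutin, Hao and Liu \cite{AGHL}: a bipartite digraph with minimal out-degree $d\ge1$ has $g\le n/d$. This theorem needs a lower bound on every degree, whereas in an exchange only the total volume is known. Our method gives, for bipartite digraphs, the sharp bounds $g\le n^2/e$ in the Eulerian case and $g\le\sum_v1/d^+(v)$ in the absence of sinks. The latter contains the bound $g\le n/d$.

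Let us fix some notation. For a probability measure $\tau$ on $X\times S$ with projections $\mu$ and $\nu$ we set $I(\tau)=\int f\log f\,d(\mu\otimes\nu)$ if $\tau=f\cdot\mu\otimes\nu$, and $I(\tau)=+\infty$ if there is no such density. Exchanges are compared componentwise. We say that $\sigma$ {\it has no cycles of length at most $k$} if the only $k$-way exchange $\tau\le\sigma$ is zero. For operators, $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

We shall use several standard facts about matrices (see \cite{Bh}, \cite{GV}).

(M1) For square matrices $E,M$ of the same size there are unitary $U_1,U_2$ such that $U_1EU_2$ and $U_1MU_2$ are both upper triangular (the generalized Schur decomposition).

(M2) Let $m_j$ be the eigenvalues of $U_1R^TRU_2$, where $U_1,U_2$ are unitary, and let $b_j$ be the eigenvalues of $R^*R$. By the inequalities of Weyl and Horn, $(|m_j|)$ is weakly log-majorized by $(b_j)$. Hence $\Phi(|m|)\le\Phi(b)$ for every continuous symmetric nondecreasing function $\Phi$ that is convex in the logarithms of its arguments.

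(M3) If $H$ is Hermitian and $u_1,\dots,u_N$ are orthonormal, then $\sum_j\langle Hu_j,u_j\rangle$ is at most the sum of the $N$ largest eigenvalues of $H$ (Ky Fan).

In Section 2 we prove (\ref{power}). In Section 3 we prove (\ref{entropy}) and describe the extremal exchanges for $k\ge2$. Section 4 contains (\ref{main}), its analogue for $L\log L$, and the convergence $V_k\to V$ for integrable densities. Section 5 deals with indivisible goods and digraphs.

\section{An inequality for vanishing power sums}

\begin{theorem}\label{th_power}
Let $N\ge2$ and let $(z_i)$ be a finite or infinite sequence of complex numbers such that $0<\sum_i|z_i|<\infty$ and
\begin{equation}\label{vanish}
\sum_i z_i^j=0,\qquad j=1,\dots,N-1.
\end{equation}
Then $\sum_i|z_i|\ge N\max_i|z_i|$. For $N\ge3$ equality holds if and only if there are exactly $N$ nonzero terms and they are the vertices of a regular $N$-gon centered at the origin.
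\end{theorem}

We pad finite sequences with zeros and order the terms so that the moduli $\rho_i=|z_i|$ do not increase. Set
$$
D(t)=\prod_i(1-tz_i),\qquad T_j=\sum_i\rho_i^j,\qquad \ell=\sum_{i>N}\frac{\rho_i^2}{2(1+\rho_i)},
$$
$$
m=\frac1{T_1}\Bigl|\sum_i\rho_iz_i\Bigr|,\qquad a_1=\frac{T_2}{T_1},\qquad a_2=\frac1{a_1}\Bigl(\frac{T_3}{T_1}-m^2\Bigr).
$$
Condition (\ref{vanish}) means that $D(t)=1+O(t^N)$ at the origin. We shall show that $D$ cannot fall from $1$ to $0$ too quickly. For this we write $D'$ as a determinant. The idea of representing the derivative of a polynomial by a compression of a normal matrix is known from the works of Pereira \cite{P} and Malamud \cite{M}.

\begin{lemma}\label{lem_det}
Under the assumptions of Theorem \ref{th_power}, let $N\ge4$. Then $a_2\ge a_1$, and there exist $A,B\ge0$ such that
\begin{equation}\label{AB}
A+B=T_1-a_1-a_2,\qquad B\ge\sum_{i>N}\rho_i,
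\end{equation}
\begin{equation}\label{Atop}
A\le\sum_{i\le N}\rho_i-\frac2{T_1}\sum_i\rho_i\max(\rho_i,\rho_N),
\end{equation}
\begin{equation}\label{Dprime}
|D'(t)|\le T_2\Bigl(\frac A{N-2}\Bigr)^{N-2}t^{N-1}\exp(Bt-\ell t^2),\qquad 0\le t\le1.
\end{equation}
\end{lemma}

\begin{proof}
First let $z=(z_1,\dots,z_n)^T$ be finite, $n>N$. Choose $\lambda_i$ with $\lambda_i^2=z_i$. Let $\lambda$ be the column and $\Lambda$ the diagonal matrix with entries $\lambda_i$. Complete the unit vector $\bar z/\sqrt{T_2}$ to a unitary matrix $U=(\bar z/\sqrt{T_2},\,Y)$. Then $z^TY=0$.

Let $G=I-t\Lambda^2$. The determinant of $Y^TGY$ is the upper left entry of the adjugate matrix
${\rm adj}(U^TGU)=(\det U)^2\,U^*\,{\rm adj}(G)\,\overline U$. Therefore it equals $(\det U)^2z^T{\rm adj}(G)z/T_2$. Since $\sum z_i=0$,
$$
-D'(t)=\sum_iz_i\prod_{j\ne i}(1-tz_j)=t\sum_iz_i^2\prod_{j\ne i}(1-tz_j)=t\,z^T{\rm adj}(G)z.
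$$
Thus
\begin{equation}\label{pencil}
|D'(t)|=T_2\,|t|\,\bigl|\det(Y^TY-t\,Y^T\Lambda^2Y)\bigr|.
\end{equation}

The vectors $\lambda$ and $\bar\lambda$ are orthogonal and have squared length $T_1$. So $P=I-(\lambda\lambda^*+\bar\lambda\lambda^T)/T_1$ is an orthogonal projection, and $P^T=P$. Put $R=P\Lambda Y$. From $\lambda^T\Lambda Y=z^TY=0$ we obtain
$$
R^TR=Y^T\Lambda^2Y,\qquad R=(I-\lambda\lambda^*/T_1)\Lambda Y.
$$
Let $b_1\ge\dots\ge b_{n-1}$ be the eigenvalues of $R^*R$, and set
$$
A=\sum_{j\le N-2}b_j,\qquad B=\sum_{j>N-2}b_j.
$$
In suitable orthonormal bases $R$ is obtained from $\Lambda$ by deleting one row and one column. By interlacing of singular values, $b_j\ge\rho_{j+2}$. Moreover, $\lambda^*\Lambda=(\rho_1,\dots,\rho_n)$, whence
$$
\|R\|_2^2=\Bigl(T_1-\frac{T_3}{T_2}\Bigr)-\frac1{T_1}\Bigl(T_2-\frac{T_1^2m^2}{T_2}\Bigr)=T_1-a_1-a_2.
$$
This proves (\ref{AB}). Since $\|R\|_2^2\le\|P\Lambda\|_2^2=T_1-2a_1$, we also have $a_2\ge a_1$.

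Choose orthonormal eigenvectors $u_1,\dots,u_{N-2}$ of $RR^*$ in the range of $P$, with eigenvalues $b_1,\dots,b_{N-2}$. Let $H$ be the diagonal matrix with entries $\max(\rho_i,\rho_N)$. Then $b_j\le\|\Lambda^*u_j\|^2\le\langle Hu_j,u_j\rangle$. Applying (M3) to these vectors together with $\lambda/\sqrt{T_1}$ and $\bar\lambda/\sqrt{T_1}$, we get (\ref{Atop}).

Now apply (M1) to $Y^TY$ and $R^TR$, and denote the resulting diagonal entries by $e_j$ and $m_j$. We have $|e_j|\le1$, because $Y^TY$ is a contraction. By (\ref{pencil}) the polynomial $\prod_j(e_j-tm_j)$ is not identically zero and has a zero of order at least $N-2$ at the origin. Hence at least $N-2$ of the numbers $e_j$ vanish. It follows that for $0\le t\le1$
$$
|D'(t)|\le T_2t^{N-1}\Phi(|m_1|,\dots,|m_{n-1}|),\qquad
\Phi(x)=\max_{|J|=N-2}\prod_{j\in J}x_j\prod_{j\notin J}(1+tx_j).
$$
By (M2) we may replace $|m_j|$ with $b_j$. Since $x/(1+tx)$ increases in $x$, the maximum defining $\Phi(b)$ is attained at $J=\{1,\dots,N-2\}$. The product over $J$ is at most $(A/(N-2))^{N-2}$. For the other factors we use
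$$
\log(1+tb_j)\le tb_j-\frac{t^2b_j^2}{2(1+b_j)},\qquad b_j\ge\rho_{j+2}.
$$
This gives (\ref{Dprime}).

For an infinite sequence, replace the tail $(z_i)_{i>n}$ with $N-1$ numbers having the same first $N-1$ power sums. By Newton's identities such numbers exist and tend to zero as $n\to\infty$. The new sequences satisfy (\ref{vanish}). The corresponding functions $D$ converge locally uniformly, the numbers $A,B$ stay bounded, and all other quantities in the lemma converge. It remains to pass to a subsequence along which $A$ and $B$ converge.
\end{proof}

We also need a property of the random variable $Z$ with density $Nt^{N-1}$ on $[0,1]$. Set
$$
\psi(b)=\log\mathbb E\,e^{bZ},\qquad \zeta=\frac N{N+1},\qquad \kappa=\frac N{2(N+1)^2(N+2)}.
$$

\begin{lemma}\label{lem_psi}
For $b\ge0$ we have $\zeta\le\psi'(b)\le1$ and $\psi(b)\le\zeta b+\kappa b^2$.
\end{lemma}

\begin{proof}
The function $\psi$ is convex, $\psi'\le1$, $\psi'(0)=\zeta$ and $\psi''(0)=2\kappa$. So it suffices to show that $\psi'''(b)\le0$. This is the third central moment of a variable $Z_b$ on $[0,1]$ with density proportional to $t^{N-1}e^{bt}$. The density increases, so $1-Z_b$ is distributed as $UW$, where $U$ is uniform on $[0,1]$ and $W\in[0,1]$ is independent of $U$. The third central moment of $UW$ is $\frac14\mathbb E[W(W-\mathbb EW)^2]\ge0$.
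\end{proof}

\begin{proof}[Proof of Theorem \ref{th_power}]
For $N=2$ the assertion is the triangle inequality. Let $N\ge3$. Regular polygons clearly give equality. Normalize the sequence by $z_1=1$ and suppose that $T_1\le N$. Append the vertices of a regular $N$-gon of radius $1-T_1/N$ centered at the origin. This preserves (\ref{vanish}), and the new sequence satisfies
\begin{equation}\label{normal}
z_1=1,\qquad \rho_i\le1,\qquad T_1=N.
\end{equation}
We shall prove that (\ref{vanish}) and (\ref{normal}) allow at most $N$ nonzero terms. This is enough. Indeed, the original sequence has at least $N$ nonzero terms, since its function $D(t)=1+O(t^N)$ is not constant. Hence the appended terms are zero, and the original sequence has $T_1=N$ and $D(t)=1-t^N$.

\smallskip
{\it Step 1: the case $N=3$.} For $i\ge2$ put $t_i=\rho_i+{\rm Re}\,z_i\ge0$. Then $\sum_{i\ge2}t_i=1$ and
$$
1=-\sum_{i\ge2}{\rm Re}\,z_i^2=\sum_{i\ge2}\bigl(2t_i^2-(2t_i-\rho_i)^2\bigr).
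$$
If all $t_i\le1/2$, the right-hand side is at most $\sum t_i=1$. Equality forces $t_i\in\{0,1/2\}$ and $\rho_i=2t_i$. If some $t_j>1/2$, the right-hand side is at most
$$
2t_j^2-(2t_j-1)^2+2(1-t_j)^2=1.
$$
Equality forces $\rho_i=2t_i$ for $i\ne j$, with at most one of these numbers different from zero. In both cases there are at most three nonzero terms.

\smallskip
{\it Step 2: the basic inequality for $N\ge4$.} Since $D(0)=1$ and $D(1)=0$, integration of (\ref{Dprime}) shows that $A>0$ and
\begin{equation}\label{basic}
0\le\log a_1+(N-2)\log\frac A{N-2}+\log\mathbb E\exp(BZ-\ell Z^2).
\end{equation}
Define $r\in(0,1]$ and the numbers $\delta,w_j,u,v$ by
$$
r^2=\frac1N\sum_{i\le N}\rho_i^2,\qquad \delta=1-r,\qquad w_j=\frac1N\sum_{i>N}\rho_i^j,
$$
$$
u=\frac1N\sum_{i\le N}(\rho_i-r)^2,\qquad v=\frac1N\sum_{i\le N}\rho_i(\rho_i-r)^2.
$$
By (\ref{normal}) it suffices to prove that $\delta=0$. Expanding the squares, we find
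\begin{equation}\label{ident}
w_1=\delta+\frac u{2r},\qquad a_1=r^2+w_2,\qquad \frac{T_3}N=r^3+v+\frac{ru}2+w_3.
\end{equation}
Let $\gamma=r-\rho_N\ge0$. Then $Nu\ge\gamma^2$, and (\ref{Atop}) gives
$$
A\le N(1-w_1)-2r^2-2w_1\rho_N\le(N-2)r+2\delta\gamma-\frac{\gamma^2}{2r}.
$$
Therefore
\begin{equation}\label{A0}
A\le A_0:=(N-2)r+2r\delta^2.
\end{equation}

\smallskip
{\it Step 3: the case $r\le2/3$ is impossible.} Suppose that $r\le2/3$. Since $A_0$ increases in $r$, we have $A\le\frac23(N-2)+\frac4{27}$. By (\ref{AB}) and (\ref{ident}), $N/3\le B\le N-2a_1-A$. The function $\psi(b)-b$ does not increase, and $4/5\le\zeta<1$. So Lemma \ref{lem_psi} gives
$$
\psi(B)\le B+\psi(N/3)-N/3\le B-\frac\zeta3+\frac{\zeta^3}{18}\le N-2a_1-A-0.238.
$$
We now use $\log a_1-2a_1\le-1-\log2$, and $\log x\le\log\frac23-1+\frac32x$ for $x=A/(N-2)$. The right-hand side of (\ref{basic}) is then at most
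$$
1-\log2+\frac2{27}-(N-2)\Bigl(\log\frac32-\frac13\Bigr)-0.238<0.307+0.075-0.144-0.238=0.
$$
This is a contradiction. From now on $r>2/3$, that is, $0\le\delta<1/3$.

\smallskip
{\it Step 4: an upper bound for $B$.} Choose a unimodular number $\omega$ such that the numbers $\xi_i={\rm Re}(\omega z_i)$ satisfy $m=\frac1N\sum\rho_i\xi_i$. By (\ref{vanish}) with $j=1,2$,
$$
\sum_i\xi_i=0,\qquad \frac1N\sum_i\xi_i^2=\frac{a_1}2.
$$
Hence $m\le a_1/\sqrt2$ and $m=\frac1N\sum(\rho_i-1)\xi_i\le1-a_1$. In particular, $m\le\sqrt2-1$. Put $q=\sqrt{(1-m)/2}$. Then $0.54\le q\le0.71$ and $\frac1N\sum\xi_i^2\le q^2$. Set
$$
h=\frac1N\sum_{i\le N}(\rho_i-r)\xi_i,\qquad d=r\delta-w_2.
$$
The Cauchy--Schwarz inequality and the bound $|\xi_i|\le\rho_i$ give
$$
h^2\le q^2u,\qquad h^2\le v\cdot\frac1N\sum_{i\le N}|\xi_i|\le qv.
$$
Since $\rho_i\le r$ for $i>N$, we also have
$$
m=\frac1N\sum_i(\rho_i-r)\xi_i\le h+rw_1-w_2=h+\frac u2+d.
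$$
Let $\theta=\frac45m=\frac45-\frac85q^2$. Then $0\le\theta<\frac13<\frac r2$, and so
$$
v+\frac{ru}2-\theta u\ge h^2\Bigl(\frac1q+\frac{1/3-\theta}{q^2}\Bigr)=h^2\Bigl(\frac85+\frac1q-\frac7{15q^2}\Bigr).
$$
The last bracket increases on $[0.54,0.71]$ and exceeds $37/20$ at $q=0.54$. As $\frac{37}{20}h^2\ge2\theta h-\frac{20}{37}\theta^2$, we obtain $v+ru/2\ge2\theta(m-d)-\frac{20}{37}\theta^2$. Substituting $m=\frac54\theta$, we arrive at
$$
m^2-v-\frac{ru}2\le2\theta d-\frac{235}{592}\theta^2\le Cd^2,\qquad C:=2.52.
$$
By (\ref{ident}) this yields
$$
a_1a_2\ge r^3+w_3-Cd^2=ra_1-(rw_2-w_3+Cd^2).
$$
The expression in parentheses is nonnegative and $a_1\ge r^2$. Hence $a_2\ge r-(rw_2-w_3+Cd^2)/r^2$. Together with (\ref{AB}), this gives
\begin{equation}\label{Bupper}
B\le B_0+(A_0-A)+J,
\end{equation}
where
$$
B_0=(N+1)\delta+(2\delta-0.48)\delta^2,\qquad r^2J=Cw_2^2-4.04\,r\delta w_2-w_3.
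$$

\smallskip
{\it Step 5: the terms with $i>N$.} We claim that
\begin{equation}\label{tail}
\frac{5w_2}{4r^2}+J\le\frac45\,\ell.
\end{equation}
Averaging the inequalities $(1-\rho_i)(\rho_i-\rho_N)\ge0$ over $i\le N$, we get $(1+\rho_N)w_1\le1-r^2$. Hence
$$
w_2^2\le w_1w_3\le\frac{1-r^2}N\sum_{i>N}\frac{\rho_i^3}{1+\rho_i}.
$$
Therefore $\frac54w_2+r^2J\le\frac1N\sum_{i>N}\frac{\rho_i^2}{1+\rho_i}F(\rho_i)$, where
\begin{align*}
F(x)&=(1+x)\bigl(\tfrac54-4.04\,r\delta-x\bigr)+C(1-r^2)x\\
&=\tfrac54-4.04\,r\delta+\bigl(\tfrac14+\delta+1.52\,\delta^2\bigr)x-x^2.
\end{align*}
The coefficient of $x$ lies in $[0,0.76]$. So $F(x)\le1.4-4r\delta\le1.6\,r^2$; the last inequality holds because the concave function $4r-2.4r^2$ equals $1.6$ at $r=2/3$ and at $r=1$. Since $\frac1N\sum_{i>N}\rho_i^2/(1+\rho_i)=2\ell/N\le\ell/2$, the claim follows.

\smallskip
{\it Step 6: conclusion.} As $\zeta\ge4/5$, it follows from (\ref{tail}) that
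\begin{equation}\label{tail2}
J\le2\zeta\ell,\qquad w_2/r^2+\zeta J\le\zeta^2\ell.
\end{equation}
Put $b=B-2\zeta\ell$. We have $2\ell\le\sum_{i>N}\rho_i\le B$. By (\ref{Bupper}) and (\ref{tail2}), $0\le b\le B_0+(A_0-A)$. Here $B_0\ge0$ and $A_0-A\ge0$. By Lemma \ref{lem_psi} the derivative of $\psi(b)-\zeta b$ lies in $[0,1-\zeta]$, whence
$$
\psi(b)-\zeta b\le\kappa B_0^2+(1-\zeta)(A_0-A).
$$
Using $Z^2\ge2\zeta Z-\zeta^2$ and (\ref{Bupper}), we get
$$
\log\mathbb E\exp(BZ-\ell Z^2)\le\zeta^2\ell+\psi(b)\le\zeta B_0+\kappa B_0^2+(A_0-A)+\zeta J-\zeta^2\ell.
$$
By the concavity of the logarithm and (\ref{A0}),
$$
\log a_1+(N-2)\log\frac A{N-2}\le N\log r+\frac{w_2}{r^2}+2\delta^2-\frac{A_0-A}r.
$$
We add these two estimates. In view of (\ref{basic}) and (\ref{tail2}),
$$
0\le N\log r+2\delta^2+\zeta B_0+\kappa B_0^2.
$$
Since $4/5\le\zeta\le N/5$, we have $\zeta B_0\le N\delta+(\frac25N\delta-0.384)\delta^2$. Next, $B_0\le1.013(N+1)\delta$, so $\kappa B_0^2\le0.086N\delta^2$. Finally, $\log r\le-\delta-\delta^2/2-\delta^3/3-\delta^4/4$. Thus
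$$
0\le\delta^2\Bigl(1.616-N\Bigl(0.414-\frac\delta{15}+\frac{\delta^2}4\Bigr)\Bigr)\le\delta^2(1.616-4\cdot0.409)=-0.02\,\delta^2,
$$
where we have used that $\delta/15-\delta^2/4\le1/225$. Hence $\delta=0$.
\end{proof}

\begin{corollary}\label{cor_op}
Let $Q=K^+K^-$ be a product of two Hilbert--Schmidt operators, let ${\rm spr}\,Q$ be its spectral radius, and let $N\ge1$. If ${\rm tr}\,Q^j=0$ for $1\le j<N$, then
$$
N\,{\rm spr}\,Q\le\|K^+\|_2\|K^-\|_2.
$$
If $N\ge3$ and equality holds with ${\rm spr}\,Q>0$, then $Q$ has exactly $N$ nonzero eigenvalues, all of the same modulus.
\end{corollary}

\begin{proof}
Let $z_i$ be the eigenvalues of the trace class operator $Q$, counted with algebraic multiplicity. By Weyl's inequality $\sum|z_i|\le\|K^+\|_2\|K^-\|_2$, and by Lidskii's theorem $\sum z_i^j={\rm tr}\,Q^j$ (see \cite{GK}). The cases $N=1$ and ${\rm spr}\,Q=0$ are now obvious, and otherwise Theorem \ref{th_power} applies.
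\end{proof}

\section{Entropy of an exchange without short cycles}

In this section $\sigma$ is an exchange of unit volume, and $\mu$, $\nu$ are the common projections of $\sigma^\pm$ on $X$ and $S$. If $\sigma^\pm$ have Borel densities $f^\pm$ with respect to $\mu\otimes\nu$, then (\ref{balance}) means that
\begin{equation}\label{stoch}
\int_Sf^\pm(x,s)\,\nu(ds)=1,\qquad \int_Xf^\pm(x,s)\,\mu(dx)=1\qquad\hbox{a.e.}
\end{equation}
If, in addition, $\sigma$ has no cycles of length at most $k$, then for $j\le k$
\begin{equation}\label{nocycles}
\prod_{i=1}^jf^+(x_i,s_i)f^-(x_{i+1},s_i)=0\qquad(\mu\otimes\nu)^j\hbox{-a.e.},\quad x_{j+1}=x_1.
\end{equation}
Indeed, the measure $\eta$ with density $\frac1j\prod_i\min(f^+(x_i,s_i),1)\min(f^-(x_{i+1},s_i),1)$ generates by (\ref{cycle}) an exchange dominated by $\sigma$. So $\eta=0$.

\begin{theorem}\label{th_entropy}
Let $k\ge1$, $N=k+1$, and let $\sigma$ be an exchange of unit volume without cycles of length at most $k$. Then
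$$
I(\sigma^+)+I(\sigma^-)\ge2\log N.
$$
For $k\ge2$ equality holds if and only if there are Borel partitions $X=\bigcup X_i$ and $S=\bigcup S_i$, $i\in\mathbb Z/N\mathbb Z$, with $\mu(X_i)=\nu(S_i)=1/N$ such that
\begin{equation}\label{extremal}
\sigma^+=N\sum_i(\mu\otimes\nu)|_{X_i\times S_i},\qquad \sigma^-=N\sum_i(\mu\otimes\nu)|_{X_{i+1}\times S_i}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $I_0=I(\sigma^+)+I(\sigma^-)$ is finite, so the densities $f^\pm$ exist. Let $K^+\colon L^2(\nu)\to L^2(\mu)$ and $K^-\colon L^2(\mu)\to L^2(\nu)$ be the integral operators with kernels $\sqrt{f^+}$ and $\sqrt{f^-}$. Then $\|K^\pm\|_2=1$. Set $Q=K^+K^-$. The trace of $Q^j$ is the integral of the square root of the product in (\ref{nocycles}), so it vanishes for $j\le k$. By Corollary \ref{cor_op}, ${\rm spr}\,Q\le1/N$.

To estimate ${\rm spr}\,Q$ from below, consider the function
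$$
F_n=\prod_{i=1}^nf^+(x_i,s_i)f^-(x_{i+1},s_i)
$$
on $(X\times S)^n\times X$, where $x_{n+1}$ is now a free variable. By (\ref{stoch}) it is a probability density with respect to $(\mu\otimes\nu)^n\otimes\mu$. Under this density each pair $(x_i,s_i)$ has law $\sigma^+$ and each pair $(x_{i+1},s_i)$ has law $\sigma^-$. By Jensen's inequality,
$$
\|Q^n\|\ge\langle Q^n1,1\rangle=\int\sqrt{F_n}\ge\exp\Bigl(-\frac12\int F_n\log F_n\Bigr)=e^{-nI_0/2}.
$$
Thus $e^{-I_0/2}\le{\rm spr}\,Q\le1/N$, which proves the inequality.

For the exchange (\ref{extremal}) we have $I(\sigma^\pm)=\log N$. Conversely, let $N\ge3$ and $I_0=2\log N$. By Corollary \ref{cor_op}, $Q$ has exactly $N$ nonzero eigenvalues, each of modulus $1/N$. Consider the operator $L(u,v)=(K^+v,K^-u)$ on $L^2(\mu)\oplus L^2(\nu)$. Since $L^2=K^+K^-\oplus K^-K^+$, the operator $L$ has $2N$ nonzero eigenvalues, each of modulus $N^{-1/2}$. The sum of their squared moduli equals $2=\|L\|_2^2$. This is the case of equality in Schur's inequality, so $L$ is normal (see \cite{GK}). Hence $NLL^*=NL^*L$ is an orthogonal projection of rank $2N$. It follows that
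$$
P_X=NK^+(K^+)^*=N(K^-)^*K^-,\qquad P_S=N(K^+)^*K^+=NK^-(K^-)^*
$$
are orthogonal projections of rank $N$.

These projections have nonnegative kernels. If $u$ is real and $P_Xu=u$, then $P_X|u|\ge|u|$, and comparison of norms gives $P_X|u|=|u|$. So the real functions in the range of $P_X$ form an $N$-dimensional vector lattice. It has an orthonormal basis of nonnegative functions $u_i$ with disjoint supports $X_i$. Similarly we obtain functions $v_i$ with disjoint supports $S_i$.

The operators $\sqrt NK^\pm$ vanish on the kernels of the respective projections. In the bases $(u_i)$, $(v_i)$ they are given by orthogonal matrices with nonnegative entries, that is, by permutation matrices. After renumbering,
$$
f^+=\frac1N\sum_iu_i(x)^2v_i(s)^2,\qquad f^-=\frac1N\sum_iu_{\iota(i)}(x)^2v_i(s)^2
$$
for some permutation $\iota$. By (\ref{stoch}), $\sum u_i^2=N$ and $\sum v_i^2=N$ a.e. Hence the sets $X_i$ and $S_i$ form, up to null sets, partitions into parts of measure $1/N$. By (\ref{nocycles}) the permutation $\iota$ has no cycle shorter than $N$. This gives (\ref{extremal}).
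\end{proof}

If the densities exist but the entropies are infinite, some cycle is still present. The argument is the usual one for the recurrence of a Markov chain with a finite invariant measure.

\begin{proposition}\label{prop_ac}
If $\sigma^\pm\ll\mu\otimes\nu$, then $\sigma$ dominates a nonzero $k$-way exchange for some $k$.
\end{proposition}

\begin{proof}
Let $q(x,y)=\int f^+(x,s)f^-(y,s)\,\nu(ds)$, let $q_n$ be the iterates of this doubly stochastic kernel, and let $G=\sum_{n\ge1}2^{-n}q_n$. Fix $x$ and put $E=\{y\colon G(x,y)>0\}$. Since $\int G(x,y)q(y,z)\,\mu(dy)\le2G(x,z)$, we have $q=0$ a.e. on $E\times(X\setminus E)$. By double stochasticity $q=0$ a.e. on $(X\setminus E)\times E$, and then the same is true for $G$.

Thus for almost every triple with $G(x,y)G(z,y)>0$ we have $G(x,z)>0$ and, by symmetry, $G(z,x)>0$. Such triples form a set of positive measure, because the integral of $G(x,y)G(z,y)$ equals $1$. Hence $G(x,z)G(z,x)$ has positive integral, and (\ref{nocycles}) fails for some $j$.
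\end{proof}

\section{The loss of volume in a $k$-way exchange}

\begin{theorem}\label{th_loss}
Let $\alpha$ and $\beta$ be Borel probability measures on $X$ and $S$, and let $\pi^\pm=\varphi^\pm\cdot\alpha\otimes\beta$ with $\varphi^\pm\in L^1(\alpha\otimes\beta)$. Put $\Delta_k=V-V_k$, $k\ge1$.

{\rm(i)} If $\varphi^\pm\in L^p(\alpha\otimes\beta)$, where $1<p\le\infty$, then
$$
\Delta_k\le(k+1)^{-1+1/p}\sqrt{\|\varphi^+\|_p\,\|\varphi^-\|_p}.
$$
In particular, $\Delta_k\le1/(k+1)$ if $\varphi^\pm\le1$.

{\rm(ii)} With $\log_+=\max(\log,0)$ and $0\log0=0$, we have
$$
\Delta_k\log\bigl((k+1)\Delta_k\bigr)\le\frac12\int\bigl(\varphi^+\log_+\varphi^++\varphi^-\log_+\varphi^-\bigr)\,d(\alpha\otimes\beta).
$$

{\rm(iii)} Every admissible exchange is a countable sum of exchanges of the form (\ref{cycle}), and $\Delta_k\to0$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Every exchange is the sum of a $k$-way exchange and an exchange without cycles of length at most $k$. Indeed, subtract successively $k$-way exchanges dominated by the current remainder, each time taking at least half of the supremum of the available volumes. The volumes of the subtracted exchanges are summable, so these suprema tend to zero. Hence the limiting remainder has no cycles of length at most $k$. The sum of the subtracted exchanges is again $k$-way.

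Apply this to an optimal exchange. Let $\tau$ be the remainder, $m=|\tau|$ and $N=k+1$. Then $\Delta_k\le m$, and we may assume that $m>0$. The probability measures $\sigma^\pm=\tau^\pm/m$ have densities $h^\pm\le\varphi^\pm/m$ with respect to $\alpha\otimes\beta$. The integral $\int h^\pm\log h^\pm\,d(\alpha\otimes\beta)$ is the sum of $I(\sigma^\pm)$ and of the relative entropies of the two projections with respect to $\alpha$ and $\beta$. These entropies are nonnegative, so by Theorem \ref{th_entropy}
\begin{equation}\label{hlogh}
2\log N\le\int\bigl(h^+\log h^++h^-\log h^-\bigr)\,d(\alpha\otimes\beta).
\end{equation}

For $1<p<\infty$ Jensen's inequality gives
$$
\int h^\pm\log h^\pm\le\frac1{p-1}\log\int(h^\pm)^p\le\frac p{p-1}\log\frac{\|\varphi^\pm\|_p}m.
$$
For $p=\infty$ the resulting bound holds with $1$ in place of $p/(p-1)$. Substituting it in (\ref{hlogh}), we obtain (i).

Next, $\int h^\pm\log h^\pm\le\frac1m\int\varphi^\pm\log_+\varphi^\pm-\log m$. So (\ref{hlogh}) gives (ii) with $m$ in place of $\Delta_k$. This implies (ii), since $t\log(Nt)$ is nonpositive for $t\le1/N$ and increases for $t\ge1/N$.

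For (iii), start with any admissible exchange and apply the above decomposition to the successive remainders with $k=1,2,\dots$. The remainders decrease to an exchange without cycles of any length. Its components are absolutely continuous with respect to $\alpha\otimes\beta$, hence also with respect to the product of their own projections. By Proposition \ref{prop_ac} this exchange is zero. This gives the required sum. Starting with an optimal exchange, we get $\Delta_k\to0$.
\end{proof}

\begin{example}\label{ex_sharp}
{\rm
The bounds (i) and (ii) are attained for all $k$ and $p$. Let $N=k+1$, $X=S=\mathbb Z/N\mathbb Z$, let $\alpha=\beta$ be uniform, and let $c\ge1$. Put $\varphi^+=c\,1_{\{x=s\}}$ and $\varphi^-=c\,1_{\{x=s+1\}}$. For $N=3$ this is Wicksell's classical triangle. The pair $(\pi^+,\pi^-)$ is itself an exchange, so $V=c/N$. Along an admissible cycle $x_{i+1}=x_i+1$, so $V_k=0$. Finally, $\|\varphi^\pm\|_p=cN^{-1/p}$ and $\int\varphi^\pm\log_+\varphi^\pm=(c/N)\log c$. Replacing points with intervals of length $1/N$, we obtain the same example on $[0,1]^2$ with Lebesgue measure.
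}
\end{example}

\begin{example}
{\rm
Absolute continuity cannot be omitted in (iii). Let $X=S=\mathbb R/\mathbb Z$ and let $\vartheta$ be irrational. Let $\pi^+$ and $\pi^-$ be the images of Lebesgue measure under the mappings $s\mapsto(s,s)$ and $s\mapsto(s+\vartheta,s)$. Then $V=1$. Along an admissible cycle we would have $x_{i+1}=x_i+\vartheta$, so $V_k=0$ for every $k$.
}
\end{example}

\section{The discrete problem and bipartite digraphs}

In the discrete problem the same guarantee holds for indivisible goods and is achieved by a simple procedure.

\begin{corollary}
Let $X$ and $S$ be finite, let all goods have unit cost, and let the amounts $\pi^\pm_{x,s}$ be integers between $0$ and $M$. For every $k\ge1$ one can find in polynomial time an admissible exchange which is a sum of cycles of length at most $k$ with integer multiplicities and has volume at least
$$
V-\frac{M|X||S|}{k+1}.
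$$
\end{corollary}

\begin{proof}
Admissible exchanges are the circulations in the network with arcs $x\to s$ of capacity $\pi^+_{x,s}$ and arcs $s\to x$ of capacity $\pi^-_{x,s}$. A minimum cost circulation algorithm finds an integer circulation of volume $V$. As long as its support contains a directed cycle with at most $2k$ arcs, subtract this cycle with the largest possible multiplicity. Each step removes an arc from the support, so there are at most $2|X||S|$ steps. The remainder $\tau$ has no cycles of length at most $k$. Regard $\tau^\pm$ as supply and demand. For this market $V=|\tau|$ and $V_k=0$, and the densities with respect to the uniform probability measure are at most $M|X||S|$. By Theorem \ref{th_loss}(i), $|\tau|\le M|X||S|/(k+1)$.
\end{proof}

Below digraphs are finite, nonempty and have no parallel arcs. The girth is the number of arcs in a shortest directed cycle. A digraph is Eulerian if the in-degree of every vertex $v$ equals its out-degree $d^+(v)$.

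\begin{corollary}\label{cor_graph}
Consider a bipartite digraph with parts $X$ and $S$, with $n=|X|+|S|$ vertices and with girth $g$.

{\rm(i)} If it is Eulerian and has $e\ge1$ arcs, then $g\le4|X||S|/e\le n^2/e$.

{\rm(ii)} If all out-degrees are positive, then $g\le\sum_v1/d^+(v)$.

Both bounds are attained for every even $g$.
\end{corollary}

\begin{proof}
In both cases a directed cycle exists, so $g=2N$ for an integer $N\ge1$.

(i) For $N=1$ this is the trivial bound $e\le2|X||S|$. Let $N\ge2$. Take uniform $\alpha$, $\beta$, and let $\varphi^+$ and $\varphi^-$ be the indicators of the arcs from $X$ to $S$ and from $S$ to $X$. Then $V=e/(2|X||S|)$ and $V_{N-1}=0$. By Theorem \ref{th_loss}(i), $V\le1/N$.

(ii) Let $K^+$ and $K^-$ be the two nonzero blocks of the transition matrix of the simple random walk. The matrix $Q=K^+K^-$ is stochastic, so ${\rm spr}\,Q=1$. Also ${\rm tr}\,Q^j=0$ for $1\le j<N$. By Corollary \ref{cor_op},
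$$
2N\le2\|K^+\|_2\|K^-\|_2\le\|K^+\|_2^2+\|K^-\|_2^2=\sum_v\frac1{d^+(v)}.
$$

For equality, take $g$ disjoint sets of the same size in cyclic order and draw all arcs from each set to the next one.
\end{proof}

For general digraphs without sinks, Aharoni, Berger, Chudnovsky, Guo and Zerbib \cite{ABCGZ} proved the bound in (ii) with an additional factor $2$. Part (ii) contains the inequality $g\le n/d$ of \cite{N} and \cite{AGHL}. It does not contain the full theorem of Ning, which is stronger when one knows only the minimal relative out-degrees of the two parts and these are different.

\begin{thebibliography}{99}

\bibitem{ABS} D.J. Abraham, A. Blum, T. Sandholm, Clearing algorithms for barter exchange markets: enabling nationwide kidney exchanges, Proc. 8th ACM Conference on Electronic Commerce (2007), 295--304.

\bibitem{ABCGZ} R. Aharoni, E. Berger, M. Chudnovsky, H. Guo, S. Zerbib, Nonuniform degrees and rainbow versions of the Caccetta--H\"aggkvist conjecture, SIAM J. Discrete Math. 37 (2023).

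\bibitem{AGHL} J. Ai, G. Gutin, Y. Hao, X. Liu, Directed girth in bipartite digraphs, arXiv:2612.37087.

\bibitem{Bh} R. Bhatia, Matrix analysis, Springer, New York, 1997.

\bibitem{ES} Y. Emek, M.-E. Shpiro, Barter exchange with bounded trading cycles, arXiv:2410.06683.

\bibitem{FKS} J. Fox, P. Keevash, B. Sudakov, Directed graphs without short cycles, Combin. Probab. Comput. 19 (2010), 285--301.

\bibitem{GK} I.C. Gohberg, M.G. Krein, Introduction to the theory of linear nonselfadjoint operators, Amer. Math. Soc., Providence, 1969.

\bibitem{GV} G.H. Golub, C.F. Van Loan, Matrix computations, 4th ed., Johns Hopkins University Press, Baltimore, 2013.

\bibitem{HMSSY} H. Huang, J. Ma, A. Shapira, B. Sudakov, R. Yuster, Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs, Combin. Probab. Comput. 22 (2013), 859--873.

\bibitem{KP} A.V. Kolesnikov, S.N. Popova, On the problem of optimal fair exchange, arXiv preprint, December 2024.

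\bibitem{LTWZ} S. Luo, P. Tang, C. Wu, J. Zeng, Approximation of barter exchanges with cycle length constraints, arXiv:1605.08863.

\bibitem{M} S.M. Malamud, Inverse spectral problem for normal matrices and the Gauss--Lucas theorem, Trans. Amer. Math. Soc. 357 (2005), 4043--4064.

\bibitem{N} B. Ning, preprint dated 30 August 2026, Theorem 1.5 (cited here as described in \cite{AGHL}).

\bibitem{P} R. Pereira, Differentiators and the geometry of polynomials, J. Math. Anal. Appl. 285 (2003), 336--348.

\bibitem{RSU} A.E. Roth, T. S\"onmez, M.U. \"Unver, Efficient kidney exchange: coincidence of wants in markets with compatibility-based preferences, Amer. Econ. Rev. 97 (2007), 828--851.

\bibitem{SS} P. Seymour, S. Spirkl, Short directed cycles in bipartite digraphs, Combinatorica 40 (2020), 575--599.

\bibitem{T} P. Tur\'an, On a new method of analysis and its applications, Wiley, New York, 1984.

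\end{thebibliography}

\end{document}
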